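\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{ftheorem}[theorem]{Featured Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Uniform conditioning of incoherent sub-dictionaries\\ sampled from a coherent dictionary at linear sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schnass showed that coherence rejective sampling from a possibly very coherent unit norm tight frame of $K$ atoms in $\R^d$ gives a well-conditioned sub-dictionary with high probability, if the sparsity parameter $S$ is at most of order $d/\log K$ and the coherence cut-off at most of order $1/\log K$. We show that the orders $d$ and $1/\log S$ suffice, and that neither can be improved in general. Moreover, the conclusion holds simultaneously for \emph{all} incoherent subsets of a Poisson sample, even though the sample itself may be arbitrarily ill-conditioned. It therefore does not matter how coherent atoms are removed. These statements follow from a bound for real, not necessarily symmetric matrices with zero diagonal, which is uniform over the subsets of a random set and needs only upper bounds on its joint inclusion probabilities.
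\end{abstract}

\section{Introduction}

A sparse signal $\Phi_Ix_I$ in a dictionary $\Phi=(\phi_1,\dots,\phi_K)\in\R^{d\times K}$ of unit norm atoms determines its coefficients stably when $\Phi_I^\top\Phi_I$ is close to the identity $\mathbb I$. If the coherence $\mu(\Phi)=\max_{i\ne j}|\ip{\phi_i}{\phi_j}|$ is small, this is true for most supports $I$. It was proved for uniform sampling by Tropp and by Chr\'etien \& Darses, \cite{tr08,chda12}, for non-uniform sampling by Ruetz \& Schnass, \cite{rusc21}, and for strong Rayleigh sampling by Adamczak \& Kavvadias, \cite{adka25}. Each of these results loses a logarithm in the sparsity level. The random paving theorem of Bourgain \& Tzafriri, \cite{botz91,tr08pav}, reaches supports of proportional size, but it concerns matrices of bounded norm all of whose entries are $O((\log K)^{-1-\gamma})$ for some $\gamma>0$. Logarithmic losses have also been reduced or removed in other models, recently for Gaussian series, \cite{bknpw26}, and for sparse recovery from randomly subsampled unitary matrices, \cite{czjdl26}.

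Highly redundant Gabor and wavelet frames have coherence close to one, so this theory does not apply to them. For such dictionaries Schnass, \cite{sc26}, introduced the coherence rejective model $\P_\mu$. Atoms are drawn independently with probability $S/K$, and the sample is conditioned on $\mu(\Phi_I)\le\mu_0$. She proved that for $r\ge 6S\|\Phi\|^2/K$
\begin{align}\label{eq:old}
\P_\mu(\|\Phi_I^\top\Phi_I-\mathbb I\|>r)\le 54K\exp\left(-\min\left\{\frac{r}{6\mu_0},\frac{Kr^2}{36S\|\Phi\|^2}\right\}\right).
\end{align}
For a tight frame, where $\|\Phi\|^2=K/d$, and fixed $r$ this is informative when $S\lesssim d/\log K$ and $\mu_0\lesssim1/\log K$. We remove the second term of the minimum, replace $K$ by $S$ in the prefactor, and make the bound independent of the way incoherence is enforced. A special case of our result reads as follows.

\begin{ftheorem}\label{featured}
Let $\Phi$ be a $d\times K$ dictionary, $1\le S<K$, $\mu_0>0$ and $C=10^4$. For all $r\in(0,1]$ with $r^2\ge22C^2S\|\Phi\|^2/K$ we have
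\begin{align*}
\P_\mu(\|\Phi_I^\top\Phi_I-\mathbb I\|>r)\le 2S\left(\frac{8C^2S\|\Phi\|^2}{Kr^2}\right)^{r/(C\mu_0)}\le 2S\exp\left(-\frac{r}{C\mu_0}\right).
\end{align*}
If the atoms are drawn independently with probability $S/K$ and nothing is rejected, the same bound holds for the probability that there exists $J\subseteq I$ with $\mu(\Phi_J)\le\mu_0$ and $\|\Phi_J^\top\Phi_J-\mathbb I\|>r$.
\end{ftheorem}

For tight frames of any redundancy it is thus enough that $S\lesssim d$ and $\mu_0\lesssim1/\log S$. By the second statement, the incoherent atoms may also be picked from the sample greedily, depending on a signal, or by an adversary. The improvement concerns orders of magnitude. Our constants are not optimised, and for dictionaries of practical size \eqref{eq:old} remains numerically better.

Section~\ref{sec:notation} fixes the notation and the sampling model and states two lemmas, whose proofs are in the appendix. In Section~\ref{sec:main} we state the general theorem, compare it with the general theorem of \cite{sc26}, discuss its sharpness and prove it.

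\section{Notation and Sampling Model}\label{sec:notation}

For $J\subseteq[K]=\{1,\dots,K\}$ let $R_J$ consist of the columns of the identity indexed by $J$. We write $\Phi_J=\Phi R_J$, $H_{J,J}=R_J^\top HR_J$ and $D_J=R_JR_J^\top$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\|u\|_0$ is the size of the support $\supp u$. Throughout, $C=10^4$ and $\eps=1/C$. Given $p\in(0,1]^K$ we set
\[
p^A=\prod_{i\in A}p_i,\qquad \Lambda=\diag(\sqrt{p_1},\dots,\sqrt{p_K}),\qquad S=\max\Big\{1,\sum_ip_i\Big\}.
\]
As in \cite{sc26}, a mask is a symmetric matrix $M\in\{0,1\}^{K\times K}$ with zero diagonal, and $J$ is called incoherent if $M_{J,J}=0$.

\begin{definition}[Sampling models]
In Poisson sampling each index $i$ belongs to $I$ independently with probability $p_i$. Coherence rejective sampling, $\P_\mu$, is Poisson sampling conditioned on $I$ being incoherent. A random set $I\subseteq[K]$ is $p$-spread if
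\[
\P(A\subseteq I)\le p^A\qquad\text{for all }A\subseteq[K].
\]
\end{definition}

The last notion comes from the theory of thresholds, \cite{ta10,fknp21}. Poisson samples are $p$-spread, and so are coherence rejective samples for every mask. Indeed, under Poisson sampling
\[
\P(I\text{ incoherent}\mid A\subseteq I)=\P(I\cup A\text{ incoherent})\le\P(I\text{ incoherent}),
\]
and Bayes' rule gives $\P_\mu(A\subseteq I)\le p^A$.

For a real $K\times K$ matrix $H$ with zero diagonal and a real number $q>0$ we define
\begin{align*}
\alpha(J)&=\max\{\|\Lambda HR_J\|,\|\Lambda H^\top R_J\|\},\\
\mu_q(J)&=\max\Big\{\sum_{j\in J}w_j|v_j|\;:\;v\text{ a row or column of }H_{J,J},\ w\in[0,1]^J,\ \sum_jw_j\le q\Big\}.
\end{align*}
Both quantities are monotone in $J$. For integer $q$ the second is the cumulative coherence of \cite{tr04}, and we always have $\mu_q(J)\le q\max_{i,j\in J}|H_{ij}|$.

Suppose that $\mu_q(J)\le\eps$ and put $\tau=\eps/q$. In each row or column of $H_{J,J}$ fewer than $q$ entries exceed $\tau$ in modulus, so the moduli of these entries sum to at most $\eps$. Using $2|u_iu_j|\le u_i^2+u_j^2$ we obtain
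\begin{align}\label{eq:heavy}
\sum_{i,j}(|H_{ij}|-\tau)_+|u_iu_j|\le\eps\|u\|^2\qquad\text{whenever }\supp u\subseteq J.
\end{align}

We call a vector dyadic if its non-zero entries have the form $\pm2^k$ with $k\in\mathbb Z$, and integer dyadic if they lie in $\Xi=\{\pm1,\pm2,\pm4,\dots\}$. We write $u\sqsubseteq y$ if $u_i\in\{0,y_i\}$ for all $i$. For a parameter $L\ge e$ the weight of $u\in\R^K$ is
\[
\omega(u)=\prod_{i\in\supp u}p_i\,L^{1-u_i^2/64},\qquad\omega(0)=1.
\]

The proof of the main theorem rests on two lemmas. The first says that after part of a random vector has been revealed, no pattern $u$ appears in the rest with probability above $\omega(u)$. It is a weighted form of the density-restoring partition of G\"o\"os, Pitassi \& Watson, \cite{gpw17}; see also the spread approximations of Kupavskii \& Zakharov, \cite{kuza24}.

\begin{lemma}\label{lem:partition}
Let $y$ be a random vector in $\R^K$ on a finite probability space $\Omega$ whose points have positive probability. There are a partition $\Omega_1,\dots,\Omega_m$ of $\Omega$ and vectors $v^1,\dots,v^m$ such that $v^k\sqsubseteq y$ on $\Omega_k$,
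\[
\P(u\sqsubseteq y-v^k\mid\Omega_k)\le\omega(u)\quad\text{for all }u,k,\qquad\text{and}\qquad\sum_k\P(\Omega_k)\log\frac{\omega(v^k)}{\P(\Omega_k)}\le1.
\]
\end{lemma}

The second lemma bounds the quadratic form of a vector with this property, provided it has no small non-zero entries.

\begin{lemma}\label{lem:onescale}
Let $H$ be symmetric with zero diagonal, $q\ge1$, $L\ge e$ and $S\le L^q$. Let $y$ be a random integer dyadic vector with finitely many values, such that $\P(u\sqsubseteq y)\le\omega(u)$ for all $u$. If $\sqrt L\,\alpha(\supp y)\le\eps$ and $\mu_q(\supp y)\le\eps$ for every outcome, then
\[
\E\ip{y}{Hy}\le\big(\tfrac14+\eps\big)\E\|y\|^2+23.
\]
\end{lemma}

Both are proved in Appendix~\ref{sec:appendix}.

\section{Main result}\label{sec:main}

The general theorem involves no mask and puts no separate restriction on the entries of $H$. It controls all subsets of the sample at once, each through its own coherence.

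\begin{theorem}\label{main}
Let $H$ be a real $K\times K$ matrix whose diagonal vanishes, let $I$ be $p$-spread, and let $q>0$ and $L\ge e$. For every $r>0$ with $r\ge4CL\|\Lambda H\Lambda\|$ we have
\[
\P\Big(\exists J\subseteq I:\ \max\{\sqrt L\,\alpha(J),\mu_q(J)\}\le\frac{r}{4C}\ \text{ and }\ \|H_{J,J}\|>r\Big)\le4SL^{-q}.
\]
If $H$ is symmetric, $4C$ can be replaced by $C$ in both places and $4S$ by $2S$.
\end{theorem}

We postpone the proof and first show how to dispose of the condition on $\alpha(J)$. For Gram matrices it can be dropped once $\|\Phi\Lambda\|$ is small.

\begin{corollary}\label{cor:gram}
Let $\Phi$ have $K$ columns of norm at most one, let $H=\Phi^\top\Phi-\diag(\Phi^\top\Phi)$, and let $I$ be $p$-spread. Let $q,r>0$ and $L\ge e$ satisfy $8C^2L\|\Phi\Lambda\|^2\le\min\{r,r^2\}$. Then, with probability at least $1-2SL^{-q}$, every $J\subseteq I$ with $\mu_q(J)\le r/C$ satisfies $\|H_{J,J}\|\le r$.
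\end{corollary}

\begin{proof}
Put $c=\|\Phi\Lambda\|^2$. The matrix $\Lambda H\Lambda$ is a difference of two positive semi-definite matrices of norm at most $c$, so $CL\|\Lambda H\Lambda\|\le CLc\le r$. If the conclusion fails, take an inclusion-minimal $J\subseteq I$ for which it fails. For $j\in J$ minimality gives $\|\Phi_J\|^2\le\|\Phi_{J\setminus\{j\}}\|^2+1\le2+r$. Since $\sqrt{p_i}\|\phi_i\|^2\le\sqrt c$ for all $i$, we get
\[
L\alpha(J)^2\le Lc\,(\|\Phi_J\|+1)^2\le Lc\,(6+2r)\le r^2/C^2.
\]
So the event in the symmetric case of Theorem~\ref{main} occurs.
\end{proof}

Featured Theorem~\ref{featured} is the case $p\equiv S/K$, $q=r/(C\mu_0)$ and $L=Kr^2/(8C^2S\|\Phi\|^2)$, where $L\ge22/8>e$. The corollary needs less than a cut-off of order $1/\log S$. It is enough that for each atom in $J$ the $\lceil2\log S\rceil$ largest absolute inner products with the other atoms in $J$ have a small sum.

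Next we turn to the setting of the main theorem of \cite{sc26}. Let $M$ be a mask and let $\hat H$ be any matrix with $\hat H_{ij}=H_{ij}$ whenever $M_{ij}=0$. With $B$ ranging over $\{\Lambda\hat H,\Lambda\hat H^\top\}$, put
\[
\mu_0=\max_{M_{ij}=0}|H_{ij}|,\qquad a=\max_B\max_i\|Be_i\|,\qquad\nu_0=\max_B\max_{i\ne j,\,M_{ij}=0}|\ip{Be_i}{Be_j}|\le a^2.
\]
In this notation Schnass' theorem states that for $r\ge6\|\Lambda\hat H\Lambda\|$
\begin{align}\label{eq:oldgeneral}
\P_\mu(\|H_{I,I}\|\ge r)\le108K\exp\left(-\min\left\{\frac r{6\mu_0},\frac{r^2}{36a^2}\right\}\right).
\end{align}

\begin{corollary}\label{cor:mask}
Let $I$ be $p$-spread. For every $r>0$ with $r\ge44C^2\max\{\|\Lambda\hat H\Lambda\|,a\}$ we have
\[
\P(\exists\text{ incoherent }J\subseteq I:\ \|H_{J,J}\|>r)\le8S\exp\left(-\min\left\{\frac r{4C\mu_0},\frac{r^2}{87C^3\nu_0}\right\}\right).
\]
\end{corollary}

\begin{proof}
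We may assume $\mu_0>0$. Let $q$ be the minimum in the exponent and $\beta=r/(4C\sqrt{2e})$. For either choice of $B$ the matrix $\Psi=B/\beta$ has columns of norm at most one, and $8eC^2\|\Psi\Lambda\|^2\le(16e/44)^2\le1$. On incoherent sets the off-diagonal entries of $\Psi^\top\Psi$ are at most $\nu_0/\beta^2\le1/(Cq)$ in modulus. We apply Corollary~\ref{cor:gram} to both matrices $\Psi$, with $L=e$ and with $1$ in place of $r$. Outside an event of probability $4Se^{-q}$, all incoherent $J\subseteq I$ then satisfy $\|\Psi_J\|^2\le2$ for both. For these $J$ the quantities associated with $\hat H$ obey $\sqrt e\,\alpha(J)\le\sqrt{2e}\,\beta=r/(4C)$ and $\mu_q(J)\le q\mu_0\le r/(4C)$. Since $H_{J,J}=\hat H_{J,J}$, Theorem~\ref{main} for $\hat H$ and $L=e$ completes the proof.
\end{proof}

Corollary~\ref{cor:mask} contains \eqref{eq:oldgeneral} up to the values of the constants. Indeed, we may enlarge $87C^3\nu_0$ to $(44C^2a)^2$, after which the bound also holds trivially for $r<44C^2a$. The gain in the exponent is that squared column norms are replaced by inner products of distinct, mutually incoherent columns.

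\paragraph{Comparison with the whole Poisson sample.}
One might try to prove Featured Theorem~\ref{featured} by bounding $\|\hat H_{I,I}\|$ for a Poisson sample $I$ and passing to subsets. This cannot work, however sharp the bound for independent sampling is. Take the union of the standard basis and a normalised Hadamard basis of $\R^d$, repeat each atom $d$ times, and mask the pairs of copies. Let $S=\gamma d$ with $\gamma>0$ fixed and $d\to\infty$. With high probability a Poisson sample contains $n\asymp\log d/\log\log d$ copies of some standard basis vector and about $\gamma d/2$ Hadamard atoms. The block between these two groups is unmasked, has rank one and has norm about $\sqrt{\gamma n/2}$. Hence $\|\hat H_{I,I}\|\to\infty$ for every choice of $\hat H$.

\paragraph{Sharpness.}
For the same two bases without repetitions we have $\|\Phi\|^2/K=1/d$, and nothing is rejected if $\mu_0\ge d^{-1/2}$. For large $S$ the columns of $\Phi_I^\top\Phi_I-\mathbb I$ have norm about $\sqrt{S/(2d)}$. So the lower bound on $r$ in Featured Theorem~\ref{featured} is necessary up to a constant.

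For the tail, take $m$ mutually orthogonal blocks of $N$ atoms, with all inner products between distinct atoms of a block equal to $\mu_0$. Let $S=m\theta$ and $N\to\infty$. Again nothing is rejected, $S\|\Phi\|^2/K$ tends to $c=\theta\mu_0$, and the numbers of atoms drawn from the blocks become independent Poisson variables with mean $\theta$. Let $r\ge\max\{c,\mu_0\}$ and $k=\lfloor r/\mu_0\rfloor+1$, so that $\theta\le k\le2r/\mu_0$. Drawing $k+1$ atoms from one block forces $\|\Phi_I^\top\Phi_I-\mathbb I\|\ge k\mu_0>r$. For a given block this has probability $e^{-\theta}\theta^{k+1}/(k+1)!\ge\theta(\theta/(2ek))^k$. In the limit the failure probability is therefore at least
\[
1-\exp\left(-S\Big(\frac{c}{11r}\Big)^{2r/\mu_0}\right).
\]
Thus for fixed $r$ and small $c$ both the prefactor $S$ and the exponent $\mu_0^{-1}\log(1/c)$ in Featured Theorem~\ref{featured} have the right order.

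As in \eqref{eq:old}, $S$ is the expected size before rejection. If $p\equiv S/K$ and each index is masked with at most $\Delta$ others, then $\P_\mu(i\in I)=p_i\,\P_\mu(M_{ij}=0\text{ for all }j\in I)\ge p_i(1-\Delta S/K)$. So for $\Delta\le K/(2S)$ the expected size after rejection is at least $S/2$.

\begin{proof}[Proof of Theorem~\ref{main}]
We start with symmetric $H$ and rescale so that $r=1$. Thus $L\|\Lambda H\Lambda\|\le\eps$. Call $J$ \emph{bad} if
\[
\sqrt L\,\alpha(J)\le\eps,\qquad\mu_q(J)\le\eps\qquad\text{and}\qquad\|H_{J,J}\|>1.
\]
Every bad set is contained in $G=\{j:\|\Lambda He_j\|^2\le\eps^2/L\}$. Bounding the operator norm by the Frobenius norm and using Markov's inequality, we see that $I$ contains a bad set with probability at most
\[
\E\sum_{j\in I\cap G}\sum_{i\in I}H_{ij}^2\le\sum_{j\in G}p_j\|\Lambda He_j\|^2\le S/L.
\]
This settles the case $q\le1$. Now let $q\ge1$ and assume, for a contradiction, that $I$ contains a bad set with probability greater than $2SL^{-q}$. In particular $S\le L^q$.

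The plan is to take a vector that witnesses the large norm and to reveal it in batches. Lemma~\ref{lem:onescale} bounds the quadratic form within each batch, and a martingale identity bounds the interaction between batches.

\medskip\noindent\emph{Step 1: a dyadic witness.}
For each value of $I$ that contains a bad set, fix an inclusion-minimal bad set $J\subseteq I$ and put $n=|J|$. The entries of $H_{J,J}$ are at most $\mu_q(J)\le\eps$ in modulus, so $n>1/\eps$. Minimality and the identity $(n-2)D_JHD_J=\sum_{j\in J}D_{J\setminus\{j\}}HD_{J\setminus\{j\}}$ give
\begin{align}\label{eq:minimal}
\|H_{J,J}\|\le n/(n-2)\le9/8.
\end{align}
After replacing $H$ by $-H$ if necessary, the event that $J$ exists and $\lambda_{\max}(H_{J,J})>1$ has probability greater than $L^{-q}$. \emph{Until the end of Step~4, $\P$ and $\E$ are conditioned on this event.} We may take the probability space to be finite, with points of positive probability, and we have
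\begin{align}\label{eq:spread}
\P(A\subseteq J)\le L^qp^A\qquad\text{for all }A\subseteq[K].
\end{align}

For a fixed outcome let $v$ be a unit vector supported in $J$ with $\ip{v}{Hv}>1$. Following Bilu \& Linial, \cite{bili06}, we round its non-zero entries independently and without bias to the neighbouring signed powers of two. The mean of the quadratic form is unchanged because $H$ has zero diagonal. The mean of the squared norm is at most $9/8$, because $3t-2\le\frac98t^2$ on $[1,2]$. So some rounding $x$ has $\ip{x}{Hx}>\frac89\|x\|^2$. Multiplying by a power of two, we obtain for each outcome a dyadic vector $x$ supported in $J$ with
\begin{align}\label{eq:witness}
\ip{x}{Hx}\ge\tfrac89\|x\|^2\qquad\text{and}\qquad512q\le\|x\|^2\le2048q.
\end{align}
Put $V=\E\|x\|^2$. Then $512q\le V\le2048q$ and $\|x\|^2\le4V$.

\medskip\noindent\emph{Step 2: revealing the witness in batches.}
Let $\F_{-1}$ be the trivial $\sigma$-algebra and $x^{-1}=x$. For $s=0,1,\dots$ we apply Lemma~\ref{lem:partition} to $2^sx^{s-1}$, conditionally on each cell of $\F_{s-1}$. This gives a finer $\sigma$-algebra $\F_s$ and an $\F_s$-measurable vector $b^s\sqsubseteq x^{s-1}$, such that the remainder $x^s=x^{s-1}-b^s$ satisfies
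\begin{align}\label{eq:remainder}
\P(u\sqsubseteq2^sx^s\mid\F_s)\le\omega(u)\qquad\text{for all }u.
\end{align}
The entries of $x$ take finitely many values, and $\omega(2^s\xi e_i)\to0$ for each $\xi\ne0$. As the space is finite, \eqref{eq:remainder} forces $x^s=0$ for large $s$. Hence $x=\sum_sb^s$ is a finite sum of vectors with disjoint supports.

Let $P_s$ be the probability of the cell of $\F_s$ that contains the outcome. The last assertion of Lemma~\ref{lem:partition} gives $\E\log(\omega(2^kb^k)P_{k-1}/P_k)\le1$ for each $k$, and so
\[
\E\sum_{k=0}^s\log\omega(2^kb^k)\le s+1+\E\log P_s.
\]
On each cell of $\F_s$ the set $A=\supp(b^0+\dots+b^s)$ is constant and contained in $J$. Thus $P_s\le L^qp^A$ by \eqref{eq:spread}. On the other hand
\[
\sum_{k=0}^s\log\omega(2^kb^k)=\log p^A+\log L\cdot\sum_{k=0}^s\Big(\|b^k\|_0-\frac{4^k}{64}\|b^k\|^2\Big).
\]
The terms $\log p^A$ cancel, and since $\log L\ge1$ we arrive at
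\begin{align}\label{eq:size}
\E\|b^s\|_0\le\frac1{64}\sum_{k=0}^s4^k\,\E\|b^k\|^2+q+s+1.
\end{align}

Put $g^0=b^0$. For $s\ge1$ let $g^s$ be $b^s$ with all entries of modulus at most $2^{-s}$ set to zero, and let $g=\sum_sg^s$. By \eqref{eq:size},
\[
\E\|x-g\|^2\le\sum_{s\ge1}4^{-s}\,\E\|b^s\|_0\le\frac V{48}+\frac q3+\frac79\le\frac V{36}.
\]
By \eqref{eq:minimal} we have $\ip{x}{Hx}-\ip{g}{Hg}=\ip{x-g}{H(x+g)}\le\frac94\|x-g\|\|x\|$. So \eqref{eq:witness} and the Cauchy--Schwarz inequality yield
\begin{align}\label{eq:lower}
\E\ip{g}{Hg}\ge\tfrac89V-\tfrac38V>\tfrac12V.
\end{align}

\medskip\noindent\emph{Step 3: the form within a batch.}
For $s\ge1$ the vector $y^s=2^{s-1}g^s$ is integer dyadic and supported in $J$. Since $y^s\sqsubseteq2^{s-1}x^{s-1}$, the bound \eqref{eq:remainder} gives
\begin{align}\label{eq:batch}
\P(u\sqsubseteq y^s\mid\F_{s-1})\le\omega(u)\qquad\text{for all }u.
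\end{align}
Applying Lemma~\ref{lem:onescale} on each cell of $\F_{s-1}$ we get
\[
\E\ip{g^s}{Hg^s}\le\big(\tfrac14+\eps\big)\E\|g^s\|^2+23\cdot4^{1-s}.
\]
For $s=0$ we use \eqref{eq:heavy}, which implies
\[
\ip{g^0}{Hg^0}\le\eps\|g^0\|^2+\frac\eps q\|g^0\|_1^2\le4\eps V\Big(1+\frac{\|b^0\|_0}q\Big).
\]
By \eqref{eq:size} we have $\E\|b^0\|_0\le V/64+q+1\le34q$, so $\E\ip{g^0}{Hg^0}\le140\eps V$. Since $23\cdot\frac43\le V/16$, summation gives
\begin{align}\label{eq:within}
\sum_{s\ge0}\E\ip{g^s}{Hg^s}\le\big(\tfrac5{16}+141\eps\big)V.
\end{align}

\medskip\noindent\emph{Step 4: the form between batches.}
Put $z^0=0$, $z^s=\E[g^s\mid\F_{s-1}]$ for $s\ge1$, and $z=\sum_sz^s$. The vector $g^s-z^s$ is $\F_s$-measurable, and for $s\ge1$ it has conditional mean zero given $\F_{s-1}$. Therefore
\[
\E\ip{g-z}{H(g-z)}=\sum_s\E\ip{g^s-z^s}{H(g^s-z^s)}=\sum_s\big(\E\ip{g^s}{Hg^s}-\E\ip{z^s}{Hz^s}\big),
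\]
which we rearrange as
\begin{align}\label{eq:identity}
\E\ip{g}{Hg}=\sum_s\E\ip{g^s}{Hg^s}+2\E\ip{z}{Hg}-\E\ip{z}{Hz}-\sum_s\E\ip{z^s}{Hz^s}.
\end{align}
For $s\ge1$ we bound the entries of $z^s$ in two ways. The non-zero entries of $g^s$ have modulus at least $2^{1-s}$, so $|z_i^s|\le2^{s-1}\E[(g_i^s)^2\mid\F_{s-1}]$. Also, \eqref{eq:batch} with $u=\xi e_i$ gives
\[
|z_i^s|\le2^{1-s}Lp_i\sum_{\xi\in\Xi}|\xi|e^{-\xi^2/64}\le2^{1-s}Lp_i\cdot4\int_0^\infty e^{-t^2/64}\,dt\le32\cdot2^{1-s}Lp_i.
\]
Using the first bound in the outer sum and the second in the inner sum, we find
\[
\Big(\sum_s|z_i^s|\Big)^2\le2\sum_{s\ge1}|z_i^s|\sum_{k\ge s}|z_i^k|\le128Lp_i\sum_{s\ge1}\E[(g_i^s)^2\mid\F_{s-1}].
\]
We divide by $p_i$, sum over $i$ and take expectations. This shows that both $\E\|\Lambda^{-1}z\|^2$ and $\sum_s\E\|\Lambda^{-1}z^s\|^2$ are at most $128LV$. Because $L\|\Lambda H\Lambda\|\le\eps$, each of the last two terms in \eqref{eq:identity} has modulus at most $128\eps V$. Because $g$ is supported in $J$, we have $\|\Lambda Hg\|\le\eps\|g\|/\sqrt L$, and so
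\[
2\E\ip{z}{Hg}\le2\sqrt{128LV}\cdot\eps\sqrt{V/L}\le23\eps V.
\]
Together with \eqref{eq:within} this gives $\E\ip{g}{Hg}\le(\frac5{16}+420\eps)V<\frac12V$, contradicting \eqref{eq:lower}. The symmetric case is proved.

\medskip\noindent\emph{Step 5: non-symmetric matrices.}
We return to the original probability measure and use the usual random splitting, as in \cite{botz91,tr08pav}. Suppose that the event in the theorem occurs, and fix a set $J$ that witnesses it. The average of $D_{J_1}HD_{J_2}$ over all ordered partitions $J=J_1\cup J_2$ is $\frac14D_JHD_J$. So we can fix a partition with $\|D_{J_1}HD_{J_2}\|>r/4$. Put $\tilde I=J_1\cup(K+J_2)\subseteq[2K]$, and put $\tilde I=\emptyset$ if the event does not occur.

The set $\tilde I$ never contains both $i$ and $K+i$, and it contains one of them only if $i\in I$. Hence it is $(p,p)$-spread. Consider the symmetric matrix
\[
\tilde H=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}.
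\]
With $\tilde\Lambda=\diag(\Lambda,\Lambda)$ we have $\|\tilde\Lambda\tilde H\tilde\Lambda\|=\|\Lambda H\Lambda\|$. On the event in question, $\alpha(\tilde I)$ and $\mu_q(\tilde I)$, computed for $\tilde H$, are at most $\alpha(J)$ and $\mu_q(J)$, while $\|\tilde H_{\tilde I,\tilde I}\|>r/4$. By the symmetric case with $r/4$ in place of $r$, this has probability at most $2\cdot2S\cdot L^{-q}$.
\end{proof}

\appendix
\section{Proof of Lemmas~\ref{lem:partition} and~\ref{lem:onescale}}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
We construct the cells one at a time. Suppose that $\Omega_k'=\Omega\setminus(\Omega_1\cup\dots\cup\Omega_{k-1})$ is non-empty. Among the vectors $v$ with $\P(v\sqsubseteq y\mid\Omega_k')\ge\omega(v)$, which include $v=0$, choose $v^k$ with the largest support. Put $\Omega_k=\Omega_k'\cap\{v^k\sqsubseteq y\}$. This set is non-empty, so the procedure terminates.

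Let $u\ne0$. If the supports of $u$ and $v^k$ meet, then $u\sqsubseteq y-v^k$ is impossible on $\Omega_k$. Otherwise the maximality of $v^k$ gives
\[
\P(u\sqsubseteq y-v^k\mid\Omega_k)=\frac{\P(u+v^k\sqsubseteq y\mid\Omega_k')}{\P(v^k\sqsubseteq y\mid\Omega_k')}\le\frac{\omega(u+v^k)}{\omega(v^k)}=\omega(u).
\]
Finally, $\omega(v^k)/\P(\Omega_k)\le1/\P(\Omega_k')$ and $\P(\Omega_k)=\P(\Omega_k')-\P(\Omega_{k+1}')$. So the sum in the lemma is bounded by a lower Riemann sum of $\int_0^1\log(1/t)\,dt=1$.
\end{proof}

For Lemma~\ref{lem:onescale} we need two facts about sums taken in random order. They are variants of Garsia's maximal inequality, \cite{ga70}, and of the ballot theorem, \cite{ta67}.

\begin{lemma}\label{lem:order}
Let $w_1,\dots,w_n\in\R$ have sum $\sigma$, let $t_1,\dots,t_n$ be independent and uniform on $(0,1)$, and put $X(t)=\sum_{k:t_k\le t}w_k$.
\begin{itemize}
\item[(a)] We have $\E\sup_tX(t)^2\le2\sigma^2+16\sum_kw_k^2$.
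\item[(b)] Assume that $\sigma>0$ and $w_k\le\tau$ for all $k$. For $\theta\ge0$ let $T$ be the first time at which $X(t)>\theta$, with $T=1$ if there is none. Then $\E T\le(\theta+\tau)/\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
The process $Z(t)=(\sigma-X(t))/(1-t)=\sum_kw_k\mathbf 1_{\{t_k>t\}}/(1-t)$ is a martingale on $[0,1)$ with $Z(0)=\sigma$. We have $X(t)-t\sigma=(1-t)(\sigma-Z(t))$, so Doob's inequality gives
\[
\E\sup_{t\le1/2}(X(t)-t\sigma)^2\le4\operatorname{Var}Z(1/2)=4\sum_kw_k^2.
\]
Replacing each $t_k$ by $1-t_k$ gives the same bound on $[1/2,1]$. Now (a) follows from $X(t)^2\le2\sigma^2+2(X(t)-t\sigma)^2$.

In (b) we may assume $\sigma>\theta+\tau$. For $t<1$ we have $X(T\wedge t)\le\theta+\tau$. Optional stopping and Jensen's inequality give
\[
\sigma=\E Z(T\wedge t)\ge\frac{\sigma-\theta-\tau}{1-\E(T\wedge t)}.
\]
It remains to rearrange and let $t\to1$.
\end{proof}

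\begin{proof}[Proof of Lemma~\ref{lem:onescale}]
Put $\tau=\eps/q$ and $W_{ij}(u)=\min\{H_{ij}u_iu_j,\tau|u_iu_j|\}$. We call $u$ a \emph{core} if
\[
\sum_jW_{ij}(u)\ge u_i^2/8\qquad\text{for all }i.
\]
Starting from $y$, we set to zero one entry at a time at which this condition fails, until a core $y'\sqsubseteq y$ remains, possibly $y'=0$. Since $W$ is symmetric with zero diagonal, deleting the entry $y_i$ lowers the sum of all entries of $W$ by at most $y_i^2/4$. With \eqref{eq:heavy} and $\|y'\|_1\le\|y'\|^2$ we get
\begin{align}\label{eq:peel}
\ip{y}{Hy}\le\eps\|y\|^2+\sum_{i,j}W_{ij}(y)\le\big(\tfrac14+\eps\big)\|y\|^2+\tau\|y'\|_1^2\le\big(\tfrac14+\eps\big)\|y\|^2+\eps\|y'\|^4.
\end{align}
Let $\mathcal C$ be the finite set of values of $y'$. We will prove the deterministic estimate
\begin{align}\label{eq:count}
\sum_{u\in\mathcal C}\omega(u)\,e^{\|u\|^2/256}\le e.
\end{align}
Since $\P(y'=u)\le\P(u\sqsubseteq y)\le\omega(u)$, it implies $\E\exp(\|y'\|^2/256)\le e$. Using $e^t\ge1+t^2/2$ for $t\ge0$, we then have $\eps\E\|y'\|^4\le2(e-1)\cdot256^2\eps\le23$, and the lemma follows from \eqref{eq:peel}.

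To prove \eqref{eq:count} we construct a random procedure that outputs each $u\in\mathcal C$ with probability at least $\omega(u)\exp(\|u\|^2/256-1)$.

\medskip\noindent\emph{The procedure.}
Let $\Xi_0\subseteq\Xi$ be the finite set of non-zero entries of vectors in $\mathcal C$. Put $\lambda(\xi)=\frac1{10}e^{-\xi^2/256}$, so that $\sum_{\xi\in\Xi}\lambda(\xi)\le\frac2{10}(4+e^{-1}+e^{-4}+e^{-16}+\dots)\le1$.

To each pair $(j,\xi)\in[K]\times\Xi_0$ we attach $|\xi|$ clocks, that is, random times uniform on $(0,1)$. All clocks are independent, and $t_{j,\xi}$ denotes the earliest clock of the pair. For a vector $u$ with entries in $\Xi_0\cup\{0\}$, let $u(t)_j$ be $\sgn(u_j)$ times the number of clocks of $(j,u_j)$ that are strictly smaller than $t$, with $u(t)_j=0$ if $u_j=0$. Define
\[
\kappa_j(u,t)=\frac1S+6400L\sup_{t'\le t}\big(Hu(t')\big)_j^2.
\]
This is non-decreasing in $t$, and it does not change if the entries $u_l$ with $t_{l,u_l}\ge t$ are set to zero.

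Given the clocks, start from $v=0$ and visit the pairs $(j,\xi)$ in increasing order of $t_{j,\xi}$. If $v_j\ne0$, do nothing. Otherwise set $v_j=\xi$ with probability $o/(1+o)$, where $o=p_j\lambda(\xi)\kappa_j(v,t_{j,\xi})$.

Along the run that ends in a given vector $u$ we have $\kappa_j(v,t_{j,\xi})=\kappa_j(u,t_{j,\xi})$ at every visit. Since $1/(1+o)\ge e^{-o}$ and $\sum_\xi\lambda(\xi)\le1$, the probability of this run, given the clocks, is at least
\[
\prod_{i\in\supp u}p_i\lambda(u_i)\kappa_i(u,t_{i,u_i})\cdot\exp\Big(-\sum_jp_j\kappa_j(u,1)\Big).
\]
From now on $\P$ and $\E$ refer to the clocks. Summing over $u$, averaging over the clocks and applying Jensen's inequality gives
\begin{align}\label{eq:kraft}
\sum_{u\in\mathcal C}\ \prod_{i\in\supp u}\Big(p_i\lambda(u_i)\,e^{\E\log\kappa_i(u,t_{i,u_i})}\Big)\cdot\exp\Big(-\E\sum_jp_j\kappa_j(u,1)\Big)\le1.
\end{align}
We fix $u\in\mathcal C$ and estimate the two expectations.

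\medskip\noindent\emph{The upper bound for $\kappa$.}
We apply Lemma~\ref{lem:order}(a) to $(Hu(t))_j$, where each clock of $(l,u_l)$ has weight $\sgn(u_l)H_{jl}$. This gives
\[
\sum_jp_j\,\E\sup_t\big(Hu(t)\big)_j^2\le2\|\Lambda Hu\|^2+16\sum_l|u_l|\,\|\Lambda He_l\|^2\le18\,\alpha(\supp u)^2\|u\|^2.
\]
Since $L\alpha(\supp u)^2\le\eps^2$ and $6400\cdot18\,\eps^2\le1/256$, it follows that
\begin{align}\label{eq:rate}
\E\sum_jp_j\kappa_j(u,1)\le1+\|u\|^2/256.
\end{align}

\medskip\noindent\emph{The lower bound for $\kappa$.}
Fix $i\in\supp u$ and let $h=\sup_{t\le t_{i,u_i}}|(Hu(t))_i|$. For $j\in\supp u\setminus\{i\}$ give each clock of $(j,u_j)$ the weight $\min\{\sgn(u_iu_j)H_{ij},\tau\}$. For $\theta\ge0$ let $X$, $\sigma$ and $T$ be as in Lemma~\ref{lem:order}. Because $u$ is a core,
\[
\sigma=\frac1{|u_i|}\sum_jW_{ij}(u)\ge\frac{|u_i|}8.
\]
The left limits of $X$ satisfy $X(t-)\le\sgn(u_i)(Hu(t))_i$, so $T<t_{i,u_i}$ implies $h>\theta$. The $|u_i|$ clocks of $(i,u_i)$ are independent of $T$. A union bound over them and Lemma~\ref{lem:order}(b) give
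\[
\P(h\le\theta)\le\P(t_{i,u_i}\le T)\le|u_i|\,\E T\le8(\theta+\tau).
\]
Hence $8h$ stochastically dominates $(U-8\tau)_+$, where $U$ is uniform on $(0,1)$. Since $\kappa_i(u,t_{i,u_i})/L=1/(SL)+100(8h)^2$, we obtain
\[
\E\log\frac{\kappa_i(u,t_{i,u_i})}L\ge-8\tau\log(SL)+\int_0^{1-8\tau}\log(100t^2)\,dt.
\]
The integral is at least $(1-8\eps)\log100-2\ge\log10$. From $S\le L^q$ and $q\ge1$ we get $8\tau\log(SL)\le16\eps\log L\le\frac1{256}\log L$. Therefore
\begin{align}\label{eq:gain}
e^{\E\log\kappa_i(u,t_{i,u_i})}\ge10\,L^{1-1/256}.
\end{align}

By \eqref{eq:rate} and \eqref{eq:gain}, and since $L\ge e$ and $u_i^2\ge1$ on the support, the term of \eqref{eq:kraft} belonging to $u$ is at least
\[
e^{-1}\prod_{i\in\supp u}p_i\,L^{1-1/256}e^{-2u_i^2/256}\ge e^{-1}\prod_{i\in\supp u}p_i\,L^{1-3u_i^2/256}\ge e^{-1}\omega(u)\,e^{\|u\|^2/256}.
\]
This proves \eqref{eq:count}.
\end{proof}

\end{document}
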